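# Exact Stepsize and Inertia Conditions for Popov's Method on Monotone and Finite-Dimensional Pseudomonotone Equilibrium Problems of Hölder Type

Claude

*Autonomous unpublished manuscript*

**Abstract** Popov's method with vanishing stepsizes uses no problem constants, but its analysis has relied on strong pseudomonotonicity and a Lipschitz-type condition. We determine when it converges without them, for solvable problems with the usual convexity and semicontinuity properties. Let the inertial parameter $\alpha\in[0,1)$ be constant, let $\lambda_n\downarrow0$ with $\inf\lambda_{n+1}/\lambda_n>0$, and let $0<\nu\le1$. The method converges weakly to a solution of every monotone problem of Hölder type $\nu$ in Hilbert space if and only if
$$\alpha<\frac{5-\sqrt{17}}4,\qquad \sum\lambda_n^2=\infty,\qquad\text{and, when }\nu<1,\quad \sum\lambda_n^{2/(1-\nu)}<\infty .$$
The same criterion holds for pseudomonotone problems in finite dimension. In infinite dimension, no such parameters work for all Lipschitz pseudomonotone problems. For monotone problems, $\alpha=0$ and $\lambda_n\asymp n^{-p}$ with $(1-\nu)/2<p\le1/2$, the residual of the last iterate is $O((\sum_{k\le n}\lambda_k^2)^{-1/2})$, as for the implicit proximal point method.

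**MSC:** 47H05; 47J25; 65K15; 90C33

**Keywords:** equilibrium problem; Popov's method; vanishing stepsizes; Hölder-type condition; last-iterate convergence

## 1. Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1] reads:
$$\text{Find }\xi^*\in C\text{ such that }f(\xi^*,v)\ge0,\ \forall v\in C. \tag{1.1}$$
Its solution set is denoted by $S$. For $u,v,w\in C$ put
$$\Delta(u,v,w)=f(u,w)-f(u,v)-f(v,w),\qquad \rho(u,v,w)=\|u-v\|+\|v-w\|.$$
The bifunction $f$ is called

1. *monotone* if $f(u,v)+f(v,u)\le0$ for all $u,v\in C$;
2. *pseudomonotone* if $f(u,v)\ge0$ implies $f(v,u)\le0$;
3. *strongly pseudomonotone* if, for some $\gamma>0$, $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$;
4. of *Hölder type* $\nu\in(0,1]$ if $\Delta\le L(\rho^{1+\nu}+\rho^2)$ on $C^3$ for some $L$.

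Hölder type $1$ is the Lipschitz-type condition of Mastroeni [2]. For a variational inequality, $f(u,v)=\langle F(u),v-u\rangle$, one has $\Delta=\langle F(u)-F(v),w-v\rangle$. Hence $f$ is of Hölder type $\nu$ if
$$\|F(u)-F(v)\|\le L(\|u-v\|^\nu+\|u-v\|),\quad\forall u,v\in C. \tag{1.2}$$

The benchmark for monotone problems is the proximal point method. Brézis and Lions [3] showed that it converges weakly whenever $\sum\lambda_n^2=\infty$, with residual $O(\Lambda_n^{-1/2})$, where $\Lambda_n=\sum_{k\le n}\lambda_k^2$. Each of its steps, however, is itself an equilibrium problem. The extragradient method [4, 5] and Popov's method [6, 7] only solve convex programs. The latter is
$$\begin{cases}u_{n+1}=\arg\min\limits_{y\in C}\{\lambda f(v_n,y)+\frac12\|u_n-y\|^2\},\\ v_{n+1}=\arg\min\limits_{y\in C}\{\lambda f(v_n,y)+\frac12\|u_{n+1}-y\|^2\},\end{cases}\tag{1.3}$$
where $\lambda$ must be small relative to the Lipschitz-type constant.

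Vanishing stepsizes avoid this constant. Hieu [8] used them in the extragradient method. Yordsorn and ur Rehman [9], whose paper is our starting point, used them in an inertial form of (1.3) with inertial parameters below $1/6$. Both papers assume strong pseudomonotonicity and the Lipschitz-type condition. Other results for vanishing stepsizes assume a property such as paramonotonicity [10, 11, 12], or concern averages of the iterates [11, 13]. For Lipschitz operators, a relative of the condition $\sum\lambda_n^2=\infty$ appears in the two-stepsize stochastic method of [14].

Last-iterate rates for Popov's method are known for Lipschitz monotone operators [15, 16]. Recent work on extragradient-type methods uses adaptive stepsizes for locally Lipschitz and generalized-smooth operators [17, 18, 19]. For Hölder operators, Dang and Lan [20] obtained the rate $n^{-\nu/2}$ for the best extragradient iterate. We know of no corresponding result for the last iterate.

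The main contribution of this paper is the criterion in the abstract (Theorem 3.8), which is necessary and sufficient for the algorithm of [9] with constant inertia. In particular, the single choice $\lambda_n=(n+2)^{-1/2}$ works for all Hölder exponents and constants, whereas every square-summable choice fails. We also prove the following.

- If $\alpha<(5-\sqrt{17})/4$ and $\sum\lambda_n^2=\infty$, a condition of uniform continuity type suffices for all weak cluster points of bounded iterates to be solutions. This holds for finite-dimensional pseudomonotone problems and for monotone problems (Theorems 3.4 and 3.5).
- Without inertia, on monotone problems of Hölder type $\nu$, the last iterate attains the Brézis–Lions rate for $\lambda_n\asymp n^{-p}$ with $(1-\nu)/2<p\le1/2$ (Theorem 3.7). This gives every exponent below $\nu/2$, and no power schedule gives an exponent above $\nu/2$.
- In infinite dimension, strong pseudomonotonicity in [9] cannot be relaxed to pseudomonotonicity, for any non-increasing vanishing stepsizes and any constant inertia (Propositions 4.1 and 4.4).

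The central step is to compare the iterates with an exact proximal point sequence started from a suitable earlier iterate. We also use several known devices: the shifted sequence of heavy ball analysis [21], the treatment of Hölder continuity as inexact Lipschitz continuity [22], and the suffix-average recursion of Shamir and Zhang [23].

Section 2 collects assumptions and preliminary facts. Section 3 contains the convergence analysis. Section 4 analyses the test problems that show the results to be sharp.

## 2. Preliminaries

**Assumption 2.1.** *The bifunction $f$ satisfies:*

(A1) *$f(u,u)=0$, $f(u,\cdot)$ is convex and lower semicontinuous, $f(\cdot,u)$ is upper semicontinuous for each $u\in C$, and $S\ne\emptyset$;*

(A2) *$f$ is pseudomonotone;*

(A3) *for every bounded $B\subset C$ and every $\eta>0$ there is $L$ such that $\Delta\le\eta\rho+L\rho^2$ on $B^3$.*

Every bifunction of Hölder type satisfies (A3). So does $\langle F(u),v-u\rangle+\varphi(v)-\varphi(u)$ when $F$ is uniformly continuous on bounded sets. In finite dimension this covers every continuous $F$. By (A2), $f(v,z)\le0$ for all $v\in C$ and $z\in S$.

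**Lemma 2.2.** [24] *Let $g:C\to\mathbb R$ be convex and lower semicontinuous, $x\in\mathbb H$ and $\lambda>0$. Then $\lambda g+\frac12\|x-\cdot\|^2$ has a unique minimizer $\bar x$ on $C$, and*
$$\langle\bar x-x,\bar x-y\rangle\le\lambda(g(y)-g(\bar x)),\quad\forall y\in C.$$

**Lemma 2.3.** [24] *Let $J:\mathbb H\to\mathbb H$ be nonexpansive, and let $\{u_n\}$ be bounded with $u_n-Ju_n\to0$. Then every weak cluster point of $\{u_n\}$ is a fixed point of $J$. If also $\|u_n-z\|$ converges for every fixed point $z$, then $\{u_n\}$ converges weakly.*

**Lemma 2.4.** [1, 25] *Let $f$ be monotone and satisfy* (A1). *For $x\in\mathbb H$ and $\tau>0$ there is a unique $y=J_\tau x\in C$ such that*
$$\tau f(y,v)\ge\langle x-y,v-y\rangle,\quad\forall v\in C. \tag{2.1}$$
*The maps $J_\tau$ and $I-J_\tau$ are nonexpansive, and the fixed point set of $J_\tau$ is $S$.*

We use $\|u-J_1u\|$ as the residual of $u$. Part (i) of the next lemma is the observation underlying [3].

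**Lemma 2.5.** *In the setting of Lemma 2.4, let $y_{k+1}=J_{\tau_k}y_k$ and $a_k=(y_k-y_{k+1})/\tau_k$. Then, for all $w\in\mathbb H$ and $v\in C$:*

(i) $\|a_{k+1}\|\le\|a_k\|$;

(ii) $\|w-J_1w\|\le\|w-y_{k+1}\|+\|a_k\|$;

(iii) $\|w-y_{k+1}\|^2+2\tau_kf(v,y_{k+1})\le\|w-y_k\|^2+2\tau_k\langle a_k,w-v\rangle-\tau_k^2\|a_k\|^2$.

*Proof.* Monotonicity and (2.1) give
$$0\ge f(y_{k+1},y_{k+2})+f(y_{k+2},y_{k+1})\ge\tau_{k+1}\langle a_{k+1}-a_k,a_{k+1}\rangle,$$
which proves (i). Since $y_{k+1}=J_1(y_{k+1}+a_k)$, we have $\|y_{k+1}-J_1y_{k+1}\|\le\|a_k\|$, and (ii) follows. For (iii), combine $f(v,y_{k+1})\le-\langle a_k,v-y_{k+1}\rangle$ with
$$\|w-y_{k+1}\|^2=\|w-y_k\|^2+2\tau_k\langle a_k,w-y_{k+1}\rangle-\tau_k^2\|a_k\|^2.\qquad\blacksquare$$

## 3. Main Results

We study the method of [9] with a constant inertial parameter and without a stopping test.

---

**Algorithm 1** (Inertial Popov method with vanishing stepsizes)

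**Initialization:** Choose $u_{-1},u_0,v_0\in C$, $\alpha\in[0,1)$ and positive stepsizes $\lambda_n\to0$.

**Step 1.** With $\xi_n=u_n+\alpha(u_n-u_{n-1})$, compute
$$u_{n+1}=\arg\min_{y\in C}\{\lambda_nf(v_n,y)+\tfrac12\|\xi_n-y\|^2\}.$$

**Step 2.** Compute
$$v_{n+1}=\arg\min_{y\in C}\{\lambda_{n+1}f(v_n,y)+\tfrac12\|u_{n+1}-y\|^2\}.$$
Increase $n$ by one and go to Step 1.

---

Conditions (A1) and (A2) are in force throughout this section. Let $\alpha_*=(5-\sqrt{17})/4\approx0.219$, the smaller root of $2\alpha^2-5\alpha+1$. We write
$$d_n=u_{n+1}-u_n,\qquad e_n=v_n-u_n,\qquad q_n=u_{n+1}-v_n=d_n-e_n,$$
$$w_n=u_n+\frac{\alpha}{1-\alpha}d_{n-1},\qquad \tau_n=\frac{\lambda_n}{1-\alpha},$$
$$G_n=\|d_n\|^2+\|d_{n-1}\|^2+\|q_n\|^2+\|q_{n-1}\|^2.$$
Let $\Delta_n$ and $\rho_n$ be the values of $\Delta$ and $\rho$ at $(v_{n-1},v_n,u_{n+1})$, and let $t^+=\max\{t,0\}$. Since $v_n-v_{n-1}=e_n+q_{n-1}$,
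$$\rho_n\le\|e_n\|+\|q_n\|+\|q_{n-1}\|,\qquad\rho_n^2\le6G_n. \tag{3.1}$$

The first lemma combines Lemmas 3.1 and 3.2 of [9].

**Lemma 3.1.** *For $n\ge1$ and $y\in C$,*
$$\langle d_n-\alpha d_{n-1},u_{n+1}-y\rangle\le\lambda_nf(v_n,y)+\langle e_n,q_n\rangle+\lambda_n\Delta_n, \tag{3.2}$$
$$\|q_n\|^2\le\alpha^2\|d_{n-1}\|^2+2\lambda_n\Delta_n. \tag{3.3}$$

*Proof.* Lemma 2.2, applied to $u_{n+1}$ and to $v_n$, gives
$$\langle d_n-\alpha d_{n-1},u_{n+1}-y\rangle\le\lambda_n\big(f(v_n,y)-f(v_n,u_{n+1})\big),$$
$$-\langle e_n,q_n\rangle\le\lambda_n\big(f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)\big).$$
Their sum is (3.2). Taking $y=v_n$ in (3.2) yields $\|q_n\|^2\le\alpha\langle d_{n-1},q_n\rangle+\lambda_n\Delta_n$, which implies (3.3). ∎

**Lemma 3.2.** *Let $\alpha<\alpha_*$. There are $c,K>0$, depending only on $\alpha$, and numbers $R_n$ with*
$$c(\|d_{n-1}\|^2+\|q_{n-1}\|^2)\le R_n\le KG_n,$$
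*such that for all $n\ge1$ and $y\in C$,*
$$\|w_{n+1}-y\|^2+R_{n+1}\le\|w_n-y\|^2+R_n+2\tau_nf(v_n,y)-cG_n+\varepsilon_n, \tag{3.4}$$
*where $\varepsilon_n=(K\lambda_n\Delta_n^+-cG_n)^+$.*

*Proof.* We have $(1-\alpha)(w_{n+1}-w_n)=d_n-\alpha d_{n-1}$. Hence the quantity $D=(1-\alpha)(\|w_{n+1}-y\|^2-\|w_n-y\|^2)$ equals
$$2\langle d_n-\alpha d_{n-1},u_{n+1}-y\rangle+\frac{2\alpha-1}{1-\alpha}\|d_n\|^2+2\alpha\langle d_n,d_{n-1}\rangle-\frac{\alpha^2}{1-\alpha}\|d_{n-1}\|^2.$$
Fix $a\in(\alpha,\alpha_*)$. By (3.3),
$$\begin{aligned}2\langle e_n,q_n\rangle&=2\langle d_n,q_n\rangle-2\|q_n\|^2\le a\|d_n\|^2+(a^{-1}-2)\|q_n\|^2\\&\le a\|d_n\|^2+(a-2a^2)\|d_{n-1}\|^2+2a^{-1}\lambda_n\Delta_n^+ .\end{aligned}$$
Using (3.2) and $2\langle d_n,d_{n-1}\rangle\le\|d_n\|^2+\|d_{n-1}\|^2$, we obtain
$$D\le2\lambda_nf(v_n,y)+A\|d_n\|^2+B\|d_{n-1}\|^2+(2+2a^{-1})\lambda_n\Delta_n^+,$$
where
$$A=\frac{2\alpha-1}{1-\alpha}+\alpha+a,\qquad B=\alpha-\frac{\alpha^2}{1-\alpha}+a-2a^2>0.$$
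Now $A+B=3\alpha-1+2a-2a^2\le-(2a^2-5a+1)<0$. Write $A+B=-2s$. To the right-hand side add
$$s\big(\|d_{n-1}\|^2-\|q_n\|^2+2\lambda_n\Delta_n^+\big),$$
which is non-negative by (3.3). With
$$(1-\alpha)R_n=(B+\tfrac32s)\|d_{n-1}\|^2+\tfrac12s\|q_{n-1}\|^2,$$
the result is
$$D\le2\lambda_nf(v_n,y)+(1-\alpha)(R_n-R_{n+1})-\tfrac12sG_n+(2+2a^{-1}+2s)\lambda_n\Delta_n^+.$$
This gives (3.4) with $c=s/(4(1-\alpha))$ and $K$ large enough. ∎

**Lemma 3.3.** *Let $\alpha<\alpha_*$.*

(i) *If* (A3) *holds and $\{u_n\}$, $\{v_n\}$ are bounded, then $\varepsilon_n=o(\lambda_n^2)$.*

(ii) *Suppose that*
$$f\text{ is of Hölder type }\nu,\quad\text{and either }\nu=1\text{ or }\sum\lambda_n^{2/(1-\nu)}<\infty. \tag{H}$$
*Then $\{u_n\}$, $\{v_n\}$ are bounded, and $\|u_n-z\|$ converges for every $z\in S$.*

*Proof.* (i) Fix $\eta>0$. By (3.1), for large $n$,
$$\varepsilon_n\le\Big(K\eta\lambda_n\rho_n-\frac c{12}\rho_n^2\Big)^+\le\frac{3K^2\eta^2}{c}\lambda_n^2 .$$

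(ii) In the same way, $\varepsilon_n\le(KL\lambda_n\rho_n^{1+\nu}-\frac c{12}\rho_n^2)^+$ for large $n$. If $\nu=1$, this is eventually zero. If $\nu<1$, it is positive only when $\rho_n^{1-\nu}<12KL\lambda_n/c$, so it is $O(\lambda_n^{2/(1-\nu)})$. Thus $\sum\varepsilon_n<\infty$. By (3.4) with $y=z$, the sequence $\|w_n-z\|^2+R_n$ converges and $\sum G_n<\infty$. Hence $R_n$, $w_n-u_n$ and $v_n-u_n$ tend to zero, and the claims follow. ∎

The finite-dimensional case now follows the classical pattern for subgradient methods [26].

**Theorem 3.4.** *Let $\dim\mathbb H<\infty$, let* (A1)–(A3) *hold, and let $\alpha<\alpha_*$ and $\sum\lambda_n^2=\infty$. If $\{u_n\}$, $\{v_n\}$ are bounded, then $\operatorname{dist}(u_n,S)\to0$ and $u_n-v_n\to0$. Under* (H), *boundedness is automatic and $\{u_n\}$ converges to a point of $S$.*

*Proof.* Put $E_n=\operatorname{dist}(w_n,S)^2+R_n$. By (3.4),
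$$E_{n+1}\le E_n-cG_n+\varepsilon_n .$$
Suppose that $G_n/\lambda_n^2\to0$ and $v_n\to x$ along a subsequence. Then $\Delta_n^+\to0$ by (A3). Dividing (3.2) by $\lambda_n$ and using upper semicontinuity gives $f(x,y)\ge0$ for all $y\in C$. Thus $x\in S$ and $E_n\to0$ along this subsequence.

Consequently, for each $\eta>0$ there is $\theta>0$ such that, for large $n$, $E_n\ge\eta$ implies $G_n\ge\theta\lambda_n^2$. By Lemma 3.3(i), for large $n$ we have $E_{n+1}\le E_n+\eta$, and
$$E_{n+1}\le E_n-\tfrac12c\theta\lambda_n^2\quad\text{whenever }E_n\ge\eta .$$
Since $\sum\lambda_n^2=\infty$, we have $E_n<\eta$ at some such index, and $E_n\le2\eta$ from then on. Hence $E_n\to0$, which proves the first assertion. Under (H), apply Lemma 3.3(ii) with $z$ a cluster point of $\{u_n\}$. ∎

In infinite dimension a small residual does not make $E_n$ small, and (3.4) controls the residual only on average. The next proof carries a small residual forward from one earlier index.

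**Theorem 3.5.** *Let $f$ be monotone and satisfy* (A1) *and* (A3), *and let $\alpha<\alpha_*$ and $\sum\lambda_n^2=\infty$. If $\{u_n\}$, $\{v_n\}$ are bounded, then*
$$\|u_n-J_1u_n\|\to0,\qquad\|u_n-v_n\|\to0,$$
*and every weak cluster point of $\{u_n\}$ lies in $S$. Under* (H), *boundedness is automatic and $\{u_n\}$ converges weakly to a point of $S$.*

*Proof.* Let $1\le m<n$ and $\sigma_m=\sum_{k=m}^{n-1}\lambda_k^2$. Define $y_m=w_m$ and $y_{k+1}=J_{\tau_k}y_k$ for $k\ge m$, with $a_k$ as in Lemma 2.5. Put $P_k=\|w_k-y_k\|^2+R_k$.

Apply (3.4) with $y=y_{k+1}$, and then Lemma 2.5(iii). Since $\|w_k-v_k\|^2\le3G_k$, we get
$$P_{k+1}\le P_k+2\tau_k\|a_k\|\sqrt{3G_k}-\tau_k^2\|a_k\|^2-cG_k+\varepsilon_k. \tag{3.5}$$
For $k=m$ we have $P_m=R_m\le KG_m$ and $P_{m+1}\ge0$, so
$$\tau_m^2\|a_m\|^2\le(2K+12)G_m+2\varepsilon_m .$$
For all $k\ge m$, (3.5) and Lemma 2.5(i) give
$$P_{k+1}\le P_k+3c^{-1}\tau_k^2\|a_m\|^2+\varepsilon_k.$$
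Therefore, if $\sigma_m\ge1$,
$$P_n+\|a_{n-1}\|^2\le K'\,\frac{\sigma_m}{\lambda_m^2}(G_m+\varepsilon_m)+\sum_{k=m}^{n-1}\varepsilon_k, \tag{3.6}$$
where $K'$ depends only on $\alpha$.

It remains to choose $m$. Fix $T>1$ and let $I_n=\{m:1\le\sigma_m\le T\}$. Since $\sum\lambda_k^2=\infty$, we have $\min I_n\to\infty$. By Lemma 3.3(i), the last sum in (3.6) tends to zero uniformly for $m\in I_n$. Summing (3.4) with a fixed $y\in S$ shows that
$$\limsup_{n\to\infty}\sum_{m\in I_n}(G_m+\varepsilon_m)\le M,$$
with $M$ independent of $T$. On the other hand, $\sum_{m\in I_n}\lambda_m^2/\sigma_m$ is a Riemann sum converging to $\log T$. Hence some $m\in I_n$ satisfies
$$\frac{\sigma_m}{\lambda_m^2}(G_m+\varepsilon_m)\le\frac M{\log T}+o(1).$$

For this $m$, the left side of (3.6) is at most $K'M/\log T+o(1)$. Moreover $R_n\le P_n$, and Lemma 2.5(ii) gives
$$\|u_n-J_1u_n\|\le(1+c^{-1/2})\sqrt{P_n}+\|a_{n-1}\|.$$
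Letting $n\to\infty$ and then $T\to\infty$, we obtain $R_n\to0$ and $u_n-J_1u_n\to0$. The remaining assertions follow from Lemmas 2.3 and 3.3(ii). ∎

Without inertia the comparison is precise enough to give a rate. The following estimate uses no bound on $\Delta$ away from the iterates.

**Lemma 3.6.** *Let $f$ be monotone and $\alpha=0$. Let $1\le l\le n$ and $\sigma_m=\sum_{k=m}^n\lambda_k^2$. Suppose that $\delta\ge0$ satisfies $2\Delta_k\le\lambda_k\delta^2$ for $l\le k\le n$. Then $\|q_n\|\le\lambda_n\delta$ and*
$$\frac{\max\{\|e_n\|,\|u_n-J_{\lambda_n}u_n\|\}}{\lambda_n}\le\frac{\operatorname{dist}(u_l,S)}{\sqrt{\sigma_l}}+2\delta\Big(1+\sum_{m=l}^{n-1}\frac{\lambda_m^2}{\sigma_{m+1}}\Big). \tag{3.7}$$

*Proof.* For $l\le k\le n$, inequality (3.2) yields
$$\|u_{k+1}-y\|^2\le\|u_k-y\|^2+2\lambda_kf(v_k,y)-\|e_k\|^2-\|q_k\|^2+\lambda_k^2\delta^2. \tag{3.8}$$
Fix $m\in[l,n]$, and let $y_m=u_m$ and $y_{k+1}=J_{\lambda_k}y_k$. By (3.8) and Lemma 2.5(iii),
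$$\|u_{k+1}-y_{k+1}\|^2\le\|u_k-y_k\|^2-\|e_k+\lambda_ka_k\|^2-\|q_k\|^2+\lambda_k^2\delta^2. \tag{3.9}$$
Put $b_k=\|e_k\|/\lambda_k$. The case $k=m$ of (3.9) gives
$$\|q_m\|\le\lambda_m\delta,\qquad\big|b_m-\|a_m\|\big|\le\delta,\qquad\text{where }a_m=\frac{u_m-J_{\lambda_m}u_m}{\lambda_m}. \tag{3.10}$$
Summing (3.9) gives $\sum_{k=m}^n\|e_k+\lambda_ka_k\|^2\le\sigma_m\delta^2$. By the Cauchy–Schwarz inequality and Lemma 2.5(i), the weighted mean $\bar b_m=\sigma_m^{-1}\sum_{k=m}^n\lambda_k^2b_k$ satisfies
$$\bar b_m\le\|a_m\|+\delta\le b_m+2\delta .$$
Hence, for $m<n$,
$$\sigma_{m+1}(\bar b_{m+1}-\bar b_m)=\lambda_m^2(\bar b_m-b_m)\le2\delta\lambda_m^2 .$$
It follows that $b_n=\bar b_n\le\bar b_l+2\delta\sum_{m=l}^{n-1}\lambda_m^2/\sigma_{m+1}$. Finally, summing (3.8) with $y\in S$ gives $\bar b_l\le\operatorname{dist}(u_l,S)/\sqrt{\sigma_l}+\delta$. Together with (3.10) for $m=n$, this proves (3.7). ∎

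**Theorem 3.7.** *Let $f$ be monotone, of Hölder type $\nu$, and satisfy* (A1). *Let $\alpha=0$ and $\lambda_n\asymp n^{-p}$ with $(1-\nu)/2<p\le1/2$. Then*
$$\|u_n-J_1u_n\|=O(\Lambda_n^{-1/2})=\begin{cases}O(n^{p-1/2}),&p<1/2,\\O((\log n)^{-1/2}),&p=1/2.\end{cases}$$
*For a monotone variational inequality satisfying* (1.2), *the same bound holds for $\operatorname{dist}(0,F(v_n)+N_C(v_n))$, where $N_C$ is the normal cone of $C$.*

*Proof.* Condition (H) holds, so the iterates are bounded. Below, $M$ denotes constants independent of $n$. Put $s_k=\|e_k\|+\|q_k\|$. By (3.1), Lemma 3.6 applies with
$$\delta^2=M\max_{l\le k\le n}k^p(s_k+s_{k-1})^{1+\nu}. \tag{3.11}$$
Since $\sigma_m\le M\sigma_{m+1}$, the sum in (3.7) is at most $M\log(\sigma_l/\lambda_n^2)=O(\log n)$.

Take $l=\lceil n/2\rceil$, so that $\sigma_l\asymp n^{1-2p}$. Let $X_n=\max\{1,\max_{k\le n}\sqrt k\,s_k\}$. Lemma 3.6 gives
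$$\sqrt n\,s_n\le M+Mn^{(1-\nu)/4-p/2}(\log n)\,X_n^{(1+\nu)/2}.$$
The exponent of $n$ is negative, so $\sqrt n\,s_n\le M+X_n/2$ for large $n$. Hence $\{X_n\}$ is bounded, that is, $s_n=O(n^{-1/2})$.

Now (3.11) gives $\delta=O(l^{p/2-(1+\nu)/4})$. Choose $l=\lceil n/2\rceil$ if $p<1/2$, and $l=\lceil\sqrt n\rceil$ if $p=1/2$. In both cases $\sigma_l\asymp\Lambda_n$ and $\delta\log n=o(\Lambda_n^{-1/2})$. The left side of (3.7) is therefore $O(\Lambda_n^{-1/2})$, and Lemma 2.5(ii) gives the first assertion.

For a variational inequality, $-e_n/\lambda_n-F(v_{n-1})\in N_C(v_n)$. Since $\|F(v_n)-F(v_{n-1})\|=O(n^{-\nu/2})=o(\Lambda_n^{-1/2})$, the second assertion follows. ∎

We can now state the main theorem. Its necessity part uses two test problems from Section 4.

**Theorem 3.8.** *Let $0<\nu\le1$ and $0\le\alpha<1$. Let $\lambda_n\to0$ be positive and non-increasing, with $\inf\lambda_{n+1}/\lambda_n>0$. The following are equivalent for Algorithm 1.*

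(i) *$\alpha<(5-\sqrt{17})/4$, $\sum\lambda_n^2=\infty$ and, if $\nu<1$, $\sum\lambda_n^{2/(1-\nu)}<\infty$.*

(ii) *For every finite-dimensional pseudomonotone problem of Hölder type $\nu$ satisfying* (A1), *and all starting points, $\{u_n\}$ converges to a solution.*

(iii) *For every monotone problem of Hölder type $\nu$ satisfying* (A1) *in a real Hilbert space, and all starting points, $\{u_n\}$ converges weakly to a solution.*

*Proof.* Theorems 3.4 and 3.5 show that (i) implies (ii) and (iii). If (i) fails, Proposition 4.1 or Proposition 4.2 provides a monotone problem of Hölder type $\nu$, in dimension at most three, for which $\{u_n\}$ does not converge to a solution. ∎

**Remark 3.9.** (a) Theorems 3.4 and 3.5 also hold for parameters $\alpha_n\in[0,1)$ converging to some $\alpha<\alpha_*$, and so for all those allowed in [9]. Put $\beta_n=\sum_{j\ge n}\alpha_n\cdots\alpha_j$, $w_n=u_n+\beta_nd_{n-1}$ and $\tau_n=(1+\beta_{n+1})\lambda_n$. Then
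$$w_{n+1}-w_n=(1+\beta_{n+1})(d_n-\alpha_nd_{n-1}),\qquad\beta_n\to\frac{\alpha}{1-\alpha}.$$
The quadratic terms in the proof of Lemma 3.2 change by $o(G_n)$, so (3.4) holds for large $n$ with adjusted constants.

(b) If $f(v_n,\cdot)$ is replaced by $f(u_{n+1},\cdot)$ in Step 2, then (3.1)–(3.3) hold with $\Delta_n$ and $\rho_n$ evaluated at $(u_n,v_n,u_{n+1})$. Hence Theorems 3.4, 3.5 and 3.7 also apply to the extragradient method.

## 4. Test Problems

All problems in this section satisfy (A1) and (A2), and are treated analytically. The stepsizes are non-increasing and tend to zero. Complex spaces are regarded as real Hilbert spaces.

### 4.1. Rotations

**Proposition 4.1.** *Suppose that $\sum\lambda_n^2<\infty$ or $\alpha\ge\alpha_*$. Let $C=\mathbb C$ and $F(u)=i\omega u$, with $\omega>0$ sufficiently small. For suitable starting points, $\{u_n\}$ stays away from the unique solution $0$.*

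*Proof.* Put $\mu_n=\omega\lambda_n$. The iteration is
$$v_n=u_n-i\mu_nv_{n-1},\qquad u_{n+1}=(1+\alpha)u_n-\alpha u_{n-1}-i\mu_nv_n,$$
where we specify $v_0$ through an auxiliary value $v_{-1}$. Write it as $X_{n+1}=M(\mu_n)X_n$ with $X_n=(u_n,u_{n-1},v_{n-1})$. The characteristic polynomial of $M(\mu)$ is
$$(z-1)(z-\alpha)(z+i\mu)+i\mu z^2. \tag{4.1}$$
The matrix $M(0)$ has eigenvalues $1,\alpha,0$, and $(1,1,1)$ is an eigenvector for the simple eigenvalue $1$. For small $\mu$ there are thus invertible matrices $Q(\mu)$, analytic in $\mu$, with
$$Q(\mu)^{-1}M(\mu)Q(\mu)=z(\mu)\oplus N(\mu),\qquad z(0)=1.$$
We take the first column of $Q(0)$ to be $(1,1,1)$. In a suitable norm, $\|N(\mu)\|\le\kappa|z(\mu)|$ with $\kappa<1$.

Write $Q(\mu_n)^{-1}X_n=(y_n,y_n')\in\mathbb C\times\mathbb C^2$, and start from $(1,0)$. Each step applies the block diagonal matrix, followed by a matrix $I+O(\mu_n-\mu_{n+1})$. For fixed $\eta>0$ and small $\mu_0$, the cone $\|y'\|\le\eta|y|$ is therefore invariant, and
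$$|y_{n+1}|\ge|z(\mu_n)|\,|y_n|\,\big(1-O(\mu_n-\mu_{n+1})\big).$$
The differences $\mu_n-\mu_{n+1}$ sum to $\mu_0$. Taking $\eta$ and then $\omega$ small, we obtain
$$\min\{|u_n|,|v_{n-1}|\}\ge\frac14\prod_{k<n}|z(\mu_k)|. \tag{4.2}$$

For $z=z(\mu)$ and $\mu>0$, the vanishing of (4.1) means
$$\frac i\mu=\frac1z+\frac1{1-\alpha}\Big(\frac1{z-1}-\frac\alpha{z-\alpha}\Big).$$
Taking real parts gives
$$\frac{|z|^2-1}{2|z-1|^2}=\operatorname{Re}\Psi(z),\qquad\Psi(z)=\frac12+\frac\alpha{z-\alpha}-\frac{1-\alpha}z. \tag{4.3}$$
In particular $|z(\mu)|=1+O(\mu^2)$, so (4.2) settles the case $\sum\lambda_n^2<\infty$. Next,
$$\Psi(1)=-\frac{2\alpha^2-5\alpha+1}{2(1-\alpha)}.$$
If $\alpha>\alpha_*$, this is positive, and so $|z(\mu)|>1$ for small $\mu$.

If $\alpha=\alpha_*$, write $z=e^s$. Then $\Psi(e^s)=\psi_1s+\frac12\psi_2s^2+O(|s|^3)$ with real coefficients. Since $1+\alpha=2(1-\alpha)^2$,
$$\psi_2=\frac{\alpha(1+\alpha)}{(1-\alpha)^3}-(1-\alpha)=\frac{3\alpha-1}{2(1-\alpha)}<0.$$
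By (4.3), $\operatorname{Re}s=O(|s|^3)$. Hence $\operatorname{Re}\Psi(z)=-\frac12\psi_2|s|^2+O(|s|^3)>0$, and again $|z(\mu)|>1$. In both cases (4.2) completes the proof. ∎

### 4.2. Drift along the solution set

**Proposition 4.2.** *Let $0<\nu<1$, $0\le\alpha<1$ and $\inf\lambda_{n+1}/\lambda_n>0$. There are a monotone $\nu$-Hölder map $F$ on a box in $\mathbb R^3$ and starting points such that*
$$\operatorname{dist}(0,F(v_n)+N_C(v_n))\ge\lambda_n^{\nu/(1-\nu)}\quad\text{for all }n. \tag{4.4}$$
*If $\sum\lambda_n^{2/(1-\nu)}=\infty$, the map can be chosen so that $\{u_n\}$ does not converge.*

*Proof.* Put $\ell_n=\lambda_n^{1/(1-\nu)}$, so that $\lambda_n\ell_n^\nu=\ell_n$. Define $B$ and $N$ by
$$B^{1-\nu}=14\sup_n\ell_n/\ell_{n+1},\qquad N=2B^{1-\nu}.$$
Let $C=[-1,1]\times[0,B\ell_0]^2$, with points $(x,\zeta)$. Let $\chi:\mathbb R\to[-1,1]$ be smooth with $|\chi'|,|\chi''|\le\nu/4$, and put
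$$h(x,t)=t^{1+\nu}\big(2+x\chi(\log t)\big),\qquad h(x,0)=0.$$
Differentiation gives $t^\nu\le\partial_th\le7t^\nu$ and
$$\partial_t^2h=t^{\nu-1}\big[\nu(1+\nu)(2+x\chi)+(1+2\nu)x\chi'+x\chi''\big]>0 .$$
Therefore
$$\Phi(x,\zeta)=N\,h\Big(x,\sqrt{\zeta_1^2+\zeta_2^2-2\zeta_1\zeta_2/N}\Big)$$
is convex in $\zeta$ and affine in $x$, and $F=(-\partial_x\Phi,\nabla_\zeta\Phi)$ is monotone. It vanishes where $\zeta=0$.

The map $F$ is Lipschitz in $x$. Also $F=O(\|\zeta\|^\nu)$, and its $\zeta$-derivative is $O(\|\zeta\|^{\nu-1})$. Use the first bound when $\|\zeta-\zeta'\|\ge\|\zeta\|/2$ and the second otherwise. This shows that $F$ is $\nu$-Hölder.

Start from $u_{-1}=u_0=0$ and $v_0=(0,\ell_0,0)$. We claim that the $\zeta$-parts of $u_n$ and $v_n$ lie on a common coordinate axis, which alternates with $n$, at positions $s_n$ and $t_n$ with
$$0\le s_n\le t_n,\qquad\ell_n\le t_n\le B\ell_n. \tag{4.5}$$
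Suppose this holds for the first axis, the other case being symmetric. Then $\nabla_\zeta\Phi(v_n)=g_n(N,-1)$ with $t_n^\nu\le g_n\le7t_n^\nu$.

The $\zeta_1$-coordinate of $\xi_n$ is at most $2t_n\le N\lambda_nt_n^\nu$. Hence the $\zeta_1$-coordinates of $u_{n+1}$ and $v_{n+1}$ vanish. The $\zeta_2$-coordinate of $\xi_n$ is non-positive. Hence $0\le s_{n+1}\le\lambda_ng_n$ and $t_{n+1}=s_{n+1}+\lambda_{n+1}g_n$, where
$$\ell_{n+1}\le\lambda_{n+1}\ell_n^\nu\le s_{n+1}+\lambda_{n+1}g_n\le14B^\nu\ell_n\le B\ell_{n+1}.$$
This proves (4.5). Along the axis containing $v_n$, every vector of $F(v_n)+N_C(v_n)$ has component at least $Ng_n\ge\ell_n^\nu$, which is (4.4).

Now suppose $\sum\ell_n^2=\infty$. Choose successive finite blocks $I_j$ of consecutive indices with $\sum_{n\in I_j}\ell_n^2>4$. By taking them far enough apart, we can choose $\chi$ equal to $(-1)^j$ on $[\log\ell_{\max I_j},\log(B\ell_{\min I_j})]$.

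Let $x_n$ be the first coordinate of $u_n$, and let $j$ be even. If $x_{n+1}<1$ for all $n\in I_j$, then
$$x_{n+1}-x_n-\alpha(x_n-x_{n-1})\ge N\lambda_nt_n^{1+\nu}\ge\ell_n^2\qquad(n\in I_j).$$
Summation gives $2+2\alpha>4$, which is impossible. Thus $x_{n+1}=1$ for some $n$ in every even block. Likewise $x_{n+1}=-1$ for some $n$ in every odd block. ∎

**Remark 4.3.** The rate in Theorem 3.7 is sharp up to a factor $\log\Lambda_n$, even for a single linear problem. On $\ell^2(\mathbb C)$ take $F(u)=(i\omega_ju^{(j)})_{j\ge1}$, with $\omega_j=2^{-j}\omega$ and $\omega$ small. Start the $j$th coordinate as in Proposition 4.1, scaled by $1/j$. Applying (4.2) to the least $j$ with $\omega_j^2\Lambda_n\le1$ shows that both residuals in Theorem 3.7 are eventually at least a constant times $\Lambda_n^{-1/2}/\log\Lambda_n$.

Use this example for $(1-\nu)/2\le p\le1/2$, the bound (4.4) for $0<p<(1-\nu)/2$, and Proposition 4.1 for $p>1/2$. It follows that no schedule $\lambda_n=\lambda_0(n+1)^{-p}$ with $p>0$ guarantees $\operatorname{dist}(0,F(v_n)+N_C(v_n))=O(n^{-r})$ with $r>\nu/2$ for all monotone maps satisfying (1.2).

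### 4.3. Pseudomonotone problems in infinite dimension

**Proposition 4.4.** *Let $0\le\alpha<1$ and $\sum\lambda_n=\infty$. On a closed ball of a separable Hilbert space there is a variational inequality with a unique solution, whose operator is pseudomonotone, Lipschitz and sequentially weakly continuous, and for which $\{u_n\}$ does not converge weakly from a suitable starting point.*

*Proof.* We use a classical example of a unitary group that returns near the identity and also comes weakly near zero. We slow its motion near zero, so that the stepsizes become very small before each new return.

*The operator.* Let $\mathbb H=L^2([0,1];\mathbb C)$, let $r_k$ be the Rademacher functions, and put
$$N_k=4^{k^2},\qquad\omega=\frac\pi2\sum_{k\ge1}\frac{r_k}{N_k},\qquad Ax=i\omega x,\qquad U_\theta=e^{-\theta A}.$$
Then $A$ is skew and injective, and $\|A\|\le1$. In operator norm, $U_{N_k}=-ir_k+o(1)$. Hence
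$$U_{N_k}x\rightharpoonup0,\qquad U_{4N_k}x\to x\qquad(x\in\mathbb H). \tag{4.6}$$
Let $C=\{x:\|x\|\le3\}$, and let $T$ be an injective compact operator with $\|T\|\le1/3$. We shall choose $0<c_j\le2^{-j}$ and $\gamma_j\downarrow0$, and set
$$g(x)=\sum_{j\ge1}c_j(\|Tx\|-\gamma_j)^+,\qquad F(x)=g(x)Ax.$$
The function $g:C\to[0,1]$ is Lipschitz, sequentially weakly continuous, and positive except at $0$. Since $f(u,v)=g(u)\langle Au,v\rangle$, the operator has all the stated properties, and $S=\{0\}$.

*A tracking estimate.* Let $\Theta>0$ and $0<\eta<1/4$. We claim that there is $\delta>0$ with the following property, for every function $g:C\to[0,1]$ and every $x$ with $\|x\|\le2$. If $\lambda_m\le\delta$ and $u_{m-1},u_m,v_m$ are within $\delta$ of $x$, then
$$\|u_n-U_{\theta_n}x\|\le\eta,\quad\|v_n-U_{\theta_n}x\|\le\eta\qquad\text{while }\ \theta_n:=\sum_{k=m}^{n-1}\tau_kg(v_k)\le\Theta. \tag{4.7}$$
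Indeed, nonexpansiveness of the projection gives
$$\|d_k\|\le\alpha\|d_{k-1}\|+3\lambda_k,\qquad\|e_{k+1}\|\le3\lambda_{k+1}. \tag{4.8}$$
So $u_k,u_{k+1},v_k$ are within $O(\delta)$ of $w_k$ for $k\ge m$. While $\|w_k\|\le5/2$, the projection in Step 1 is inactive, and
$$w_{k+1}=w_k-\mu_kAv_k=U_{\mu_k}w_k+O(\delta\mu_k),\qquad\mu_k=\theta_{k+1}-\theta_k. \tag{4.9}$$
As $U_\theta$ is isometric, induction gives $\|w_n-U_{\theta_n}x\|=O(\delta(1+\Theta))$, with a constant depending only on $\alpha$. This proves (4.7).

*The construction.* Fix a unit vector $x_0$ and start from $u_{-1}=u_0=v_0=x_0$. Let $g_j$ be the $j$th partial sum of $g$, with $g_0=0$. Let $u_n^j,v_n^j$ be the iterates for the operator $g_j(x)Ax$. We arrange that they converge in norm to a point $x_j$ whose distance from the orbit $\{U_\theta x_0\}$ is at most $(1-2^{-j})/16$. This holds for $j=0$. Put $\gamma_0=1$.

Given $x=x_{j-1}$, use (4.6) to make the following choices in order.

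1. Choose $\theta'>0$ with $\|U_{\theta'}x-x_0\|\le1/8$.
2. Choose $0<\gamma_j\le\gamma_{j-1}/2$ with $\|TU_\theta x\|\ge3\gamma_j$ for $0\le\theta\le\theta'$.
3. Choose $\theta''>\theta'$ with $\|TU_{\theta''}x\|\le\gamma_j/3$.
4. Put $\eta_j=\min\{2^{-j}/16,\gamma_j/3\}$. Choose $\delta\le(1-\alpha)\eta_j$ for which (4.7) holds with $\Theta=\theta''$ and $\eta=\eta_j$.
5. Choose $m_j$, larger than all previously selected indices, such that $\lambda_{m_j}\le\delta$ and $u^{j-1}_{m_j-1},u^{j-1}_{m_j},v^{j-1}_{m_j}$ are within $\delta/2$ of $x$.
6. By continuity, choose $c_j$ so small that the iterates for $g_j$ and $g_{j-1}$ differ by at most $\delta/2$ up to index $m_j$.

Now (4.7) applies to $g_j$ from the index $m_j$, and the increments of $\theta_n$ are at most $\eta_j$. While $\theta_n\le\theta'$, we have $g_j(v^j_n)\ge c_j\gamma_j$. Since $\sum\lambda_n=\infty$, there is a last such index $n_j$, and
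$$\|u^j_{n_j}-x_0\|\le\tfrac18+3\eta_j\le\tfrac14 .$$
If there were a last index with $\theta_n\le\theta''$, it would satisfy $\|Tv_n^j\|\le\gamma_j/3+\eta_j<\gamma_j$. Then $g_j(v_n^j)=0$ and $\theta_{n+1}=\theta_n$, a contradiction. Thus $\theta_n\le\theta''$ for all $n$.

By (4.8) and (4.9), the iterates converge to a point $x_j$ within $\eta_j$ of the orbit of $x$. This continues the induction. Since $\sum\lambda_ng_j(v_n^j)<\infty$, we also have $g_j(x_j)=0$, that is, $\|Tx_j\|\le\gamma_j$.

*Conclusion.* Since $g_j\to g$ uniformly, $u_n^j\to u_n$ for each fixed $n$. By the sixth choice, $\|u_n-u_n^j\|\le2^{-j}/16$ for $n\le m_{j+1}$. Hence $\|u_{n_j}-x_0\|\le1/2$, and so $\langle u_{n_j},x_0\rangle\ge1/2$. On the other hand $Tu_{m_{j+1}}\to0$, so $u_{m_{j+1}}\rightharpoonup0$. Therefore $\{u_n\}$ has no weak limit. ∎

### 4.4. A nonsmooth problem

A Lipschitz continuous bifunction satisfies the inequality in (A3) for some $\eta$. The last example shows that this cannot replace (A3) in Theorems 3.4 and 3.5.

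**Proposition 4.5.** *Let $\alpha=0$ and $\kappa=\inf\lambda_{n+1}/\lambda_n>0$. There is a monotone Lipschitz continuous bifunction on a compact convex subset of $\mathbb R^{10}$ with $S=\{0\}$, such that $\|u_n\|\ge1$ for all $n$ from suitable starting points.*

*Proof.* Put $N=3/\kappa$. Rescaling $f$ amounts to rescaling the stepsizes, so we may assume $\lambda_0\le1/(4N)$. For $\zeta,\eta\in[0,1]^2$ define
$$l_1(\zeta)=N\zeta_1-\zeta_2,\qquad l_2(\zeta)=N\zeta_2-\zeta_1,\qquad\varphi=\max\{l_1,l_2\},$$
$$\psi(\zeta,\eta)=\max_{r=1,2}\big\{l_r(\eta)-3(\varphi(\zeta)-l_r(\zeta))\big\}.$$
Let $D\subset\mathbb C$ be the closed unit disc, and put $k_j(x)=2+\langle i^j,x\rangle\in[1,3]$ for $x\in D$ and $j=1,\dots,4$. On $C=D\times([0,1]^2)^4$ set
$$f((x,\zeta),(y,\eta))=\langle ix,y\rangle+\sum_{j=1}^4\big[k_j(x)\psi(\zeta^j,\eta^j)-k_j(y)\varphi(\zeta^j)\big].$$
This bifunction is Lipschitz and convex in $(y,\eta)$. It vanishes on the diagonal and is monotone, because $\psi(\zeta,\zeta)=\varphi(\zeta)$ and $\psi(\zeta,\eta)\le\varphi(\eta)$.

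The origin is a solution, since $\psi(0,\cdot)=\varphi\ge0$. Conversely, $f((x,\zeta),0)=-2\sum_j\varphi(\zeta^j)$ forces $\zeta=0$ at a solution. Testing with the points $(y,0)$ then forces $x=0$.

Let $x_n,x_n'$ be the disc components of $u_n,v_n$. Put $x_0=x_0'=x_{-1}'=1$ and $\lambda_{-1}=\lambda_0$. We claim that the $j$th blocks of $u_n$ and $v_n$ lie on a common, alternating coordinate axis, at the positions
$$\lambda_{n-1}k_j(x_{n-1}')\qquad\text{and}\qquad t=(\lambda_{n-1}+\lambda_n)k_j(x_{n-1}'). \tag{4.10}$$
Choose the starting blocks accordingly, and suppose that the claim holds for the first axis.

The subproblems split into blocks. If $\psi((t,0),\cdot)$ is replaced by its minorant $l_1$, their solutions are $(0,\lambda_nk_j(x_n'))$ and $(0,(\lambda_n+\lambda_{n+1})k_j(x_n'))$, since $N\lambda_n\ge3\lambda_{n-1}$. At both points $\eta_2\le6\lambda_n\le3t$, so the minorant is exact there. They therefore solve the original subproblems, which proves the claim.

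By (4.10), the gradient of $f(v_n,\cdot)$ in the disc variable is
$$g_n=ix_n'-2N(\lambda_{n-1}+\lambda_n)x_{n-1}',\qquad|g_n|\le2.$$
Hence $|x_n'-x_n|\le2\lambda_n$ and $|x_{n-1}'-x_n|\le4\lambda_0\le1/2$. If $|x_n|=1$, then $\langle g_n,x_n\rangle\le2\lambda_n-2N\lambda_n<0$. Thus $x_n-\lambda_ng_n$ lies outside $D$, and its projection $x_{n+1}$ again has modulus one. ∎
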